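# Undecidability of Optimal First-Order Method Design over Quadratically Representable Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AutoOPT harness of Kim, Ryu, and Das Gupta designs optimal fixed-step first-order methods for quadratically representable function classes. We show that this design problem has no algorithmic solution in general. We use classes of smooth convex functions, in unrestricted finite dimension, described by finitely many rational two-point quadratic inequalities with a minimizer placed at the origin. We construct a family of such classes, each of which is of one of two kinds. Either gradient descent reduces the squared gradient norm at the rate $100^{-N}$, or the optimal fixed-step rate is $\Theta(1/N^4)$ and lemniscate acceleration is optimal up to an absolute constant at every horizon. No algorithm can tell the two kinds apart, and the optimal value is uncomputable already for one step. For one explicit class, the linear rate holds in every $\mathbb R^d$, while no fixed-step method beats the order $1/N^4$ in Hilbert space. That rate therefore has no performance estimation certificate built from the defining inequalities, however many auxiliary points are used.

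## Preface

When a method of discovery is automated, it is natural to ask which of its remaining failures better software will remove. We identify failures that will remain whatever the solver, language model, or proof assistant.

## 1. Introduction

Performance estimation programming (PEP), introduced by Drori and Teboulle [8] and made exact by Taylor, Hendrickx, and Glineur [22], computes worst-case guarantees by semidefinite programming. Das Gupta, Van Parys, and Ryu [5] extended it to a general procedure for optimizing the method itself. Their procedure applies to *quadratically representable* classes, in which membership is expressed by quadratic inequalities between two points and their gradients. Kim, Ryu, and Das Gupta [13] built the AutoOPT harness on it. Stage 1 of AutoOPT designs a method numerically, Stage 2 extracts a symbolic certificate, and Stage 3 checks the theorem in Lean. One of its discoveries is lemniscate acceleration, which satisfies

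$$\|\nabla f(x_N)\|^2\le \frac{\varpi^4L^2\|x_0-x_\star\|^2}{(N+1)^4},\qquad \varpi\approx2.622,\tag{1}$$

for every $L$-smooth convex $f$ with a minimizer $x_\star$.

One step is not automated. Stage 1 imposes the defining inequalities only at the iterates and the minimizer. As noted in [13, Section 3.1], a class-specific theorem is needed to know that nothing is lost. One might hope to close this gap by generating interpolation conditions mechanically, by adding auxiliary points, or by searching for formal proofs. We show that each approach must fail on some classes.

### 1.1 Contribution

From a finitely presented group $G$ and a word $w$, we compute a quadratically representable class of smooth convex functions with the following behavior (Theorem 1). The table gives the optimal fixed-step rate for the squared gradient norm.

| Status of $w$ | Over all $\mathbb R^d$ | Over all Hilbert spaces |
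|---|---|---|
| trivial in $G$ | at most $100^{-N}$ | at most $100^{-N}$ |
| nontrivial in $G$, trivial in every finite quotient | at most $100^{-N}$ | $\Theta(1/N^4)$ |
| nontrivial in some finite quotient | $\Theta(1/N^4)$ | $\Theta(1/N^4)$ |

This gives one limit for each automated stage.

1. No algorithm approximates the optimal value, even for $N=1$, or decides whether (1) can be improved to a linear rate on a given class (Corollary 1).
2. Some true dimension-free guarantees have no certificate built from the defining inequalities (Corollary 2).
3. Every sound, effectively axiomatized proof system misses some true guarantee for one step of gradient descent (Corollary 3).

Our classes are constructed for this purpose. They use a finite list of inequalities that grows with the input, and positions are measured from a minimizer, as the general form in [13, (2)] permits. The theorems of [13] concern classes with known interpolation conditions and are unaffected. Our proofs are conventional and have not been machine-checked.

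### 1.2 Prior work

**Optimality of the AutoOPT methods.** Grimmer, Jo, and Park [10] proved that lemniscate acceleration is the unique optimal fixed-step method for its criterion in high dimension. Drori [7] determined the exact oracle complexity of function-value minimization under several initial conditions, including the one used by ITEM-f, the second method of [13]. These results treat the standard classes. In our problem the class is the input.

**Interpolation.** Discretizing a description of a class can lose information [22]. Rubbens and Hendrickx [18] characterize lossless descriptions through extension to one further point, and Rubbens, Hendrickx, and Taylor [19] give a constructive procedure for strengthening a description. These are the closest works in optimization. We show that no such procedure can always terminate with exact conditions. To our knowledge, no undecidability result was previously available for this design problem.

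**Undecidability through groups.** We borrow the strategy of encoding group relations by geometric constraints. Slofstra [21] used it for quantum correlations, Fritz [9] for quantum logic, and Kühne and Yashfe [14] for subspace arrangements. Lemma 1 follows the convergence proof of the Navascués–Pironio–Acín hierarchy [17], and our gap between finite and infinite dimension parallels that of [12]. Undecidable rate questions also occur for matrix products [2] and spectral gaps [4]. The new ingredient here is to store an entire group representation in the gradient of one smooth convex function, and to enforce it with inequalities that see only two points at a time.

### 1.3 Organization

Section 2 defines the design problem. Section 3 states the main theorem and its consequences, and Section 4 proves it. Section 5 discusses limitations. Appendix A contains two deferred proofs.

## 2. Background on performance estimation

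All Hilbert spaces are real, and $t_+=\max\{t,0\}$.

**Quadratically representable classes.** Following [5, 13], we consider inequalities

$$c_0f(y)\ge c_1f(x)+q\big(x,y,\nabla f(x),\nabla f(y)\big),\tag{2}$$

where $q$ is a linear combination of inner products of its arguments. A *description* $\mathcal Q$ is a finite list of such inequalities with rational coefficients. We require that it contain, for a specified rational $L>0$, the smooth convex inequality

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{Q1}$$

Let $\mathcal F_H(\mathcal Q)$ be the set of differentiable $f\colon H\to\mathbb R$ with $f(0)=0$ and $\nabla f(0)=0$ that satisfy the list for all $x,y\in H$. These functions are convex and $L$-smooth, with minimizer $x_\star=0$. The class is invariant under the rescaling $f\mapsto f(t\,\cdot)/t^2$.

**The design problem.** An $N$-step fixed-step method $M\in\mathcal M_N$ has iterates

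$$x_i=x_{i-1}-\frac1L\sum_{j<i}h_{i,j}\nabla f(x_j).$$

Define

$$\mathcal R(M)=\sup\Big\{\frac{\|\nabla f(x_N)\|^2}{L^2}:\ d\ge1,\ f\in\mathcal F_{\mathbb R^d}(\mathcal Q),\ \|x_0\|\le1\Big\},\qquad \mathcal R_N^\star=\inf_{M\in\mathcal M_N}\mathcal R(M).$$

Define $\mathcal R^\infty(M)$ and $\mathcal R_N^{\infty,\star}$ in the same way, with the supremum over all Hilbert spaces. Fixed-step methods commute with translations, so placing the minimizer at the origin gives them no information. We write $\mathrm{GD}_N$ for $N$ steps of gradient descent with stepsize $1/L$.

**Certificates with auxiliary points.** A *certificate* proves a bound by adding squared norms and nonnegative multiples of the inequalities in $\mathcal Q$. The inequalities may be evaluated at any finite set of points obtained from $x_0$ by linear combinations and gradient evaluations. The dual solutions and discrete Lyapunov proofs in [13] are of this kind. A certificate is valid in every Hilbert space, so it cannot prove a bound below $\mathcal R^\infty(M)$.

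To describe the corresponding relaxations, let $\mathbb T$ be the countable $\mathbb Q$-vector space defined recursively to have the basis $\{\mathsf x\}\cup\{\mathsf g(\mathsf t):\mathsf t\in\mathbb T\}$. Let $\mathbb S\subset\mathbb T$ be finite and contain $0$. A *sample* on $\mathbb S$ consists of a $\mathbb Q$-linear map $J$ from $\mathbb T$ to a Hilbert space and numbers $(f_{\mathsf t})_{\mathsf t\in\mathbb S}$ such that:

- $\|J\mathsf x\|\le1$, $J\mathsf g(0)=0$, and $f_0=0$;
- the triples $(J\mathsf t,J\mathsf g(\mathsf t),f_{\mathsf t})$, $\mathsf t\in\mathbb S$, satisfy $\mathcal Q$ pairwise.

A pair $(f,x_0)$ induces a sample on every $\mathbb S$ through $J\mathsf x=x_0$, $J\mathsf g(\mathsf t)=\nabla f(J\mathsf t)$, and $f_{\mathsf t}=f(J\mathsf t)$. If $M$ has rational stepsizes, its iterates are elements of $\mathbb T$. Maximizing its performance over samples on $\mathbb S$ is then a semidefinite program, whose value we denote by $\mathcal R_{\mathbb S}(M)$.

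**Lemma 1 (Limits of samples).** *Let finite sets $\mathbb S_1\subset\mathbb S_2\subset\cdots$ exhaust $\mathbb T$, and take a sample on each. Along a subsequence, all inner products and function values converge to those induced by some $f\in\mathcal F_H(\mathcal Q)$ and $x_0\in H$. If every sample lies in a space of dimension at most $d$, then $\dim H\le d$. In particular, $\inf_{\mathbb S}\mathcal R_{\mathbb S}(M)=\mathcal R^\infty(M)$ for every $M$ with rational stepsizes.*

The proof is in Appendix A.1.

**Cited results.** Besides (1), whose Lean version in [13] covers Hilbert spaces, the proofs rely on two theorems about groups.

- **Slobodskoi** [20], in the form of [3, Theorem 2.1]. There is a finitely presented group for which the set of words that are nontrivial in some finite quotient is recursively enumerable but not recursive.
- **Malcev** [16]. Every nontrivial element of a finitely generated subgroup of $GL_d(\mathbb R)$ is nontrivial in some finite quotient of that subgroup.

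## 3. Limits of automated design

### Dichotomy theorem

**Theorem 1.** *There is an algorithm that takes a finite presentation of a group $G$, a word $w$, and a rational $\varepsilon\in(0,1/6]$, and returns a description $\mathcal Q$ with $L=1/(1-\varepsilon)$. The class $\mathcal F_H(\mathcal Q)$ is nonempty for every $H$, and the following hold for all $N\ge1$.*

*(a) If $w$ is nontrivial in some finite quotient of $G$, then*

$$\frac{2}{(N+2)^4}\le\mathcal R_N^\star\le\frac{\varpi^4}{(N+1)^4}.$$

*Otherwise, $\mathcal R_N^\star\le\mathcal R(\mathrm{GD}_N)\le\varepsilon^N$.*

*(b) If $w$ is nontrivial in $G$, then*

$$\frac{2}{(N+2)^4}\le\mathcal R_N^{\infty,\star}\le\frac{\varpi^4}{(N+1)^4}.$$

*Otherwise, $\mathcal R_N^{\infty,\star}\le\mathcal R^\infty(\mathrm{GD}_N)\le\varepsilon^N$.*

We prove Theorem 1 in Section 4.

### 3.1 Stage 1: The optimal value is uncomputable

**Corollary 1.** *Fix $N\ge1$. No algorithm performs any one of the following tasks for every description $\mathcal Q$:*

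1. *approximating $\mathcal R_N^\star$ within additive error $\frac12(N+2)^{-4}$, or within a fixed constant factor;*
2. *deciding whether the sequence $\mathcal R_1^\star,\mathcal R_2^\star,\dots$ decays geometrically;*
3. *producing a semialgebraic condition with rational coefficients that characterizes the Gram matrices and function values arising at $x_0,x_1,x_\star$ from finite-dimensional members of the class.*

*The same holds for the Hilbert space versions.*

*Proof.* Apply Theorem 1(a) to Slobodskoi's group with sufficiently small $\varepsilon$. Either of the first two tasks would decide whether $w$ survives in a finite quotient. The third would express $\mathcal R_1^\star$ by a first-order formula over the reals, and Tarski's decision procedure would then approximate it. For Hilbert spaces, use Theorem 1(b) and the undecidability of the word problem [15]. ∎

### 3.2 Stage 2: A true guarantee without a certificate

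**Corollary 2.** *There is an explicit description for which $\mathcal R(\mathrm{GD}_N)\le100^{-N}$ for all $N\ge1$, while no certificate for any $M\in\mathcal M_N$ proves a bound below $2/(N+2)^4$.*

*Proof.* Take $\varepsilon=1/100$, the Baumslag–Solitar group $G=\langle a,b\mid a^{-1}b^2a=b^3\rangle$ [1], and the commutator $w$ of $a^{-1}ba$ and $b$. Britton's lemma [15] shows that $w\ne1$ in $G$.

In a finite quotient, $b^2$ and $b^3$ have the same order, so $b$ has odd order and is a power of $b^2$. Hence $a^{-1}ba$ is a power of $b$, and $w$ is trivial there. Apply both parts of Theorem 1. ∎

### 3.3 Stage 3: A true guarantee without a formal proof

**Corollary 3.** *Consider a proof system whose theorems are recursively enumerable and which proves no false statement of the form "$\mathcal R(\mathrm{GD}_1)\le1/100$ for the description $\mathcal Q$." Some true statement of this form is not provable in the system.*

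*Proof.* Use Slobodskoi's group and $\varepsilon=1/100$. Since $2/81>1/100$, the statement for $w$ is true exactly when $w$ is trivial in every finite quotient. If all true statements of this form were provable, this set of words would be recursively enumerable. Its complement is also recursively enumerable, so it would be recursive, a contradiction. ∎

This applies to Lean, provided it is sound for these statements.

## 4. Construction and analysis of the function class

The construction has three steps. We first express representations of $G$ by constraints on inner products. We then rewrite these constraints so that each vector is responsible for only one plane, because a point and its gradient span only one plane. Finally, we translate the planar constraints into inequalities of the form (2). Section 4.4 derives the rates.

### 4.1 From groups to codes

Add generators for the identity, for inverses, and for the prefixes of the relators and of $w$. This gives a presentation

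$$G=\langle S\mid s_1s_2=s_3\ \text{ for }(s_1,s_2,s_3)\in\mathcal P\rangle,$$

in which the identity and $w$ are represented by distinct symbols $\iota,w\in S$. We include $(s,\iota,s)$ and $(\iota,s,s)$ in $\mathcal P$ for every $s\in S$.

Let $\Sigma$ consist of three kinds of symbols:

- the *vertices* $1,2,3$;
- the *edges* $(ij,s)$, for $ij\in\{12,23,13\}$ and $s\in S$;
- the *triples* $(s_1,s_2,s_3)\in\mathcal P$, each with the *sides* $(12,s_1)$, $(23,s_2)$, $(13,s_3)$.

Set $\gamma_{\sigma\sigma}=1,2,3$ for vertices, edges, and triples, respectively. For $\sigma\neq\tau$, define $\gamma_{\sigma\tau}=\gamma_{\tau\sigma}$ to be

- $0$ for two vertices, and for a triple and one of its sides;
- $1$ for a vertex and a non-vertex, and for the pair $(12,\iota),(12,w)$;
- $3$ otherwise.

Draw *arrows* in both directions between each edge $(ij,s)$ and each of $i,j$. Also draw an arrow from the vertex $1$ to each triple. Every arrow $\sigma\to\tau$ has $\gamma_{\sigma\tau}=1$.

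A *code* in $H$ is a family of sets $A_\sigma=-A_\sigma\subset H$, with $A_1\ne\emptyset$, such that:

- $\|a\|^2=\gamma_{\sigma\sigma}$ and $|\langle a,b\rangle|\le\gamma_{\sigma\tau}$ for all $a\in A_\sigma$ and $b\in A_\tau$;
- for each arrow $\sigma\to\tau$ and each $a\in A_\sigma$, some $b\in A_\tau$ has $\langle a,b\rangle=1$.

**Lemma 2 (Codes and representations).**

*(a) If $w$ is nontrivial in a quotient $\bar G$ of $G$, there is a code in $\ell^2(\{1,2,3\}\times\bar G)$ whose sets are nonempty and whose vectors have entries in $\{0,\pm1\}$.*

*(b) If a code exists in $H$, then $w\ne1$ in $G$. If moreover $\dim H<\infty$, then $w$ is nontrivial in a finite quotient.*

*Proof.* (a) With $g$ ranging over $\bar G$, take

$$A_i=\{\pm e_{i,g}\},\qquad A_{(ij,s)}=\{\pm(e_{i,g}-e_{j,gs})\},\qquad A_{(s_1,s_2,s_3)}=\{\pm(e_{1,g}+e_{2,gs_1}+e_{3,gs_3})\}.$$

Since $s_1s_2=s_3$, the support of a triple vector contains both or neither of the coordinates of a vector of one of its sides. The two vectors are therefore orthogonal. Since $w\ne1$ in $\bar G$, vectors of $(12,\iota)$ and $(12,w)$ share at most one coordinate. The other conditions are immediate.

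(b) Call $(a,b)\in A_i\times A_j$ *matched* for the edge $(ij,s)$ if $a-b\in A_{(ij,s)}$. Given $a\in A_i$, the arrows supply $v\in A_{(ij,s)}$ and $b'\in A_j$ with $\langle a,v\rangle=\langle v,b'\rangle=1$. As $a,b'$ are orthonormal and $\|v\|^2=2$, we have $v=a+b'$. Thus $a$ is matched to $-b'$. In the same way, every element of $A_j$ is matched.

Fix a triple, and let $(a,b)$, $(b,c)$, $(a,c')$ be matched for its three sides. Any matched pair for one side extends to such a configuration. An arrow supplies a vector $y$ of the triple with $\langle y,a\rangle=1$. Orthogonality to the sides gives

$$\langle y,b\rangle=\langle y,c\rangle=\langle y,c'\rangle=1.$$

Since $\|y\|^2=3$, we get $y=a+b+c=a+b+c'$, so $c=c'$. For any other pair $(\tilde a,\tilde b)$ matched for the first side,

$$0=\langle y,\tilde a-\tilde b\rangle=\langle a,\tilde a\rangle-\langle b,\tilde b\rangle.$$

The same computation applies to the other two sides.

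Every edge is a side of some triple. Hence its matched pairs form the graph of a bijection $U_{ij}^s\colon A_i\to A_j$ that preserves inner products, and

$$U_{23}^{s_2}U_{12}^{s_1}=U_{13}^{s_3}\qquad\text{for }(s_1,s_2,s_3)\in\mathcal P.$$

Identify $A_2$ and $A_3$ with $A_1$ through $U_{12}^\iota$ and $U_{13}^\iota$. The triple $(\iota,\iota,\iota)$ gives $U_{23}^\iota=\mathrm{id}$. The triples $(s,\iota,s)$ and $(\iota,s,s)$ then show that $U^s=U_{ij}^s$ does not depend on $ij$. Therefore $s\mapsto(U^s)^{-1}$ defines an orthogonal representation of $G$ on the closed span of $A_1$.

If $U^w=\mathrm{id}$, then $A_{(12,\iota)}$ and $A_{(12,w)}$ share a vector of squared norm $2$, which violates their bound of $1$. So $w$ acts nontrivially. Malcev's theorem gives the last claim. ∎

### 4.2 From codes to diagrams

A *diagram* is a finite set of *colors*, divided into *joints* and *markers*, together with a start joint $i_0$ and the following rational data:

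- a number $\kappa_i>0$ for each color;
- for each joint $i$, a number $\nu_i\in(0,1]$ and finitely many *moves* $(j,\alpha,\beta)$, where $j$ is a color and $\kappa_j=(\alpha^2+\beta^2\nu_i)\kappa_i$;
- a number $\Gamma_{ij}>0$ for each pair of markers.

A *realization* in $H$ consists of sets $V_i$ of vectors of squared norm $\kappa_i$, with $V_{i_0}\ne\emptyset$, such that:

- for each joint $i$ and $p\in V_i$, there is $n_p\perp p$ with $\|n_p\|^2=\nu_i\kappa_i$ and $\alpha p+\beta n_p\in V_j$ for every move $(j,\alpha,\beta)$ of $i$;
- $\langle p,q\rangle\le\Gamma_{ij}$ for all markers $i,j$ and all $p\in V_i$, $q\in V_j$.

The realization is *$\rho$-regular* if all $V_i$ are nonempty and any two distinct elements of their disjoint union make an angle in $[\rho,\pi/4]$.

**Lemma 3 (Planar encoding).** *From $(G,w)$ one can compute a diagram and a rational $\rho\in(0,1/10]$ with the following properties.*

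*(a) Each code from Lemma 2(a) gives a $\rho$-regular realization in a space with one more dimension.*

*(b) Each realization in $H$ gives a code in $H$.*

*Proof.* Introduce a *hub* $h_\sigma$ and a *tip* $T_\sigma$ for each symbol $\sigma$, and a *port* for each arrow. Number these objects $1,\dots,m$, with the tips last, and identify them with their numbers. Let $\sigma(t)$ be the symbol of the object $t$, where the symbol of a port is the tail of its arrow.

The colors are $0,1,\dots,m$. The markers are $0$ and the tips, and the start joint is $h_1$. Put

$$D=5m,\qquad\kappa_t=D^2+t^2\gamma_{\sigma(t)\sigma(t)},\qquad\Gamma_{tt'}=D^2+tt'\gamma_{\sigma(t)\sigma(t')},$$

where a term with a factor $t=0$ or $t'=0$ is read as zero.

We specify the moves by templates. Let $o$ have norm $D$, and let $a\perp o$ have squared norm $\gamma_{\sigma\sigma}$.

- The hub $h_\sigma$ has base $o+h_\sigma a$. Its targets are $o$ with color $0$, the two vectors $o\pm T_\sigma a$ with color $T_\sigma$, and $o+ta$ with color $t$ for each port $t$ of symbol $\sigma$.
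- The port $t$ of an arrow $\sigma\to\tau$ has base $o+ta$ and the single target $o+h_\tau b$, with color $h_\tau$. Here $b\perp o$, $\|b\|^2=\gamma_{\tau\tau}$, and $\langle a,b\rangle=1$.

In each template the base $p$ and the targets span a plane and have rational inner products. Gram–Schmidt and a rational rescaling give a vector $n\perp p$ in this plane such that $\nu=\|n\|^2/\|p\|^2\in(0,1]$ is rational and every target is a rational combination $\alpha p+\beta n$. These combinations are the moves. The condition on joints now says that each $p\in V_i$ is the base of an isometric copy of its template, with correctly colored targets.

(a) Add an orthogonal vector $o$ of norm $D$, and take $V_0=\{o\}$ and $V_t=o+tA_{\sigma(t)}$. The code conditions make this a realization. Every vector is within angle $\arctan(\sqrt3/5)<\pi/8$ of $o$.

For $a\in A_{\sigma(t)}$, the vector $ta$ has integer entries and maximum absolute entry $t$. So distinct elements of the disjoint union are at distance at least $1$. They lie in $o+o^\perp$ and have squared norm at most $2D^2$. The parallelogram they span has area at least $D$, so the sine of their angle is at least $\rho=1/(2D)$.

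(b) The template at any $p\in V_{h_\sigma}$ writes $p=o+h_\sigma a$. Call such a pair $(o,a)$ a *$\sigma$-frame*. Fix the vector $o$ of one $1$-frame, and define

$$A_\sigma=\{\pm a:(o,a)\text{ is a }\sigma\text{-frame}\}.$$

The marker bounds for $o+T_\sigma a$ and $o\pm T_\tau b$ give $|\langle a,b\rangle|\le\gamma_{\sigma\tau}$.

Let $(o,a)$ be a $\sigma$-frame, and let $t$ be the port of an arrow $\sigma\to\tau$. The move at $o+ta$ produces a $\tau$-frame $(o',b)$ such that

$$F(s,s')=\langle o+sa,\ o'+s'b\rangle-D^2-ss'$$

vanishes at $(t,h_\tau)$. This is an interior point of $[0,T_\sigma]\times[0,T_\tau]$. The marker bounds give $F\le0$ at the four corners. Since $F$ is affine in each variable, it vanishes identically. Thus $\langle o,o'\rangle=D^2$ and $\langle a,b\rangle=1$. It follows that $o'=o$ and $b\in A_\tau$, as required. ∎

### 4.3 From diagrams to inequalities

#### Class statement

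Take the diagram and $\rho$ from Lemma 3, and put $\xi=\rho/3$. For each joint $i$, add a *check* color $i'$ with $\nu_{i'}=\nu_i$. Set $\nu_i=0$ for markers. For positive rationals $\eta,k,K,\lambda_i$ specified in Lemma 4, define

$$n_i(x)=\frac{\nabla f(x)-x}{\eta}-\lambda_ix,\qquad\delta_i(x)=\|n_i(x)\|^2-\nu_i\|x\|^2,\qquad P_i(x)=x+\frac{n_i(x)}{4k^2}.$$

We think of $x$ as having color $i$ when $\delta_i(x)=0$. The description $\mathcal Q$ consists of (Q1), with $L=1/(1-\varepsilon)$, and

$$f(x)\ge\langle\nabla f(x),x\rangle-\tfrac12\|\nabla f(x)\|^2,\tag{Q2}$$

$$\delta_i(x)\ge0,\tag{Q3}$$

$$\delta_{i_0}(y)\le K\big(\|\nabla f(x)\|^2+\|x+y\|^2\big),\tag{Q4}$$

$$\delta_j(y)\le K\big(\delta_i(x)+\|y-\alpha x-\beta n_i(x)\|^2\big),\tag{Q5}$$

$$\delta_{i'}(y)+\|n_{i'}(y)-n_i(x)+\xi\nu_ix\|^2\le K\big(\delta_i(x)+\|y-x-\xi n_i(x)\|^2\big),\tag{Q6}$$

$$2\langle P_i(x),P_j(y)\rangle\le\Gamma_{ij}\Big(\frac{\|P_i(x)\|^2}{\kappa_i}+\frac{\|P_j(y)\|^2}{\kappa_j}\Big)+K\big(\delta_i(x)+\delta_j(y)\big).\tag{Q7}$$

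We impose (Q3) for every color, including the checks. We impose (Q5) for every move $(j,\alpha,\beta)$ of every joint $i$, (Q6) for every joint $i$, and (Q7) for every pair of markers. All these inequalities have the form (2).

#### Construction of the coefficients

**Lemma 4.** *From the diagram, $\rho$, and $\varepsilon$, one can compute positive rationals $\eta,k,K,\lambda_i$ with the following properties.*

*(a) The function $\frac12\|\cdot\|^2$ satisfies $\mathcal Q$ on every Hilbert space.*

*(b) Suppose the diagram has a $\rho$-regular realization in $H$. Then there are a unit vector $z$ and a differentiable $\psi\colon H\to[0,\infty)$ such that:*

- *$\psi$ is positively homogeneous of degree two and has an $\varepsilon$-Lipschitz gradient;*
- *$\psi$ vanishes on the half-space $\langle z,x\rangle\ge0$;*
- *(Q3)–(Q7) hold when $(x,\nabla f(x))$ and $(y,\nabla f(y))$ are replaced by any two pairs of the form*

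$$\big(x,\ x+\nabla\psi(x)-sz\big),\qquad x\in H,\quad0\le s\le\langle z,x\rangle_+.\tag{3}$$

The function $\psi$ is a sum of bumps on disjoint cones around the vectors of the realization. The proof is in Appendix A.2.

### 4.4 Convergence proof and lower bound

We first show that a member of the class either has strong quadratic growth or produces a realization.

**Lemma 5 (Growth or realization).** *Let $f\in\mathcal F_H(\mathcal Q)$. Either $f(x)\ge\frac12\|x\|^2$ for all $x$, or the diagram has a realization in some Hilbert space. If $\dim H<\infty$, that space can be taken finite-dimensional.*

*Proof.* Suppose first that $f\ge c\|\cdot\|^2$ for some $c>0$. For each $y$, the continuous convex function $f-\langle y,\cdot\rangle$ is coercive, so $\nabla f(x)=y$ for some $x$. Convexity and (Q2) give

$$f(y)\ge f(x)+\langle y,y-x\rangle\ge\tfrac12\|y\|^2.$$

Otherwise, there are points $y_m\ne0$ with $f(y_m)/\|y_m\|^2\to0$. Apply Lemma 1 to the samples induced by $f(\|y_m\|\,\cdot)/\|y_m\|^2$ and the starting points $y_m/\|y_m\|$. We obtain a member of the class that vanishes at a unit vector. Its domain is finite-dimensional if $H$ is. Call this function $f$ again. Since $f\ge0$, after rescaling there is a point $x$ with $\nabla f(x)=0$ and $\|x\|^2=\kappa_{i_0}$.

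For each color of the diagram, put

$$V_i=\{p:\|p\|^2=\kappa_i,\ \delta_i(p)=0\}.$$

By (Q3) and (Q4), $-x\in V_{i_0}$.

Let $i$ be a joint, $p\in V_i$, and $n=n_i(p)$, so that $\|n\|^2=\nu_i\kappa_i$. Apply (Q6) to the points $p$ and $y=p+\xi n$. Its right side is zero, so both terms on its left vanish. Hence

$$0=\delta_{i'}(y)=\|n-\xi\nu_ip\|^2-\nu_i\|p+\xi n\|^2=-4\xi\nu_i\langle p,n\rangle.$$

Thus $n\perp p$. For each move $(j,\alpha,\beta)$, the vector $\alpha p+\beta n$ therefore has squared norm $\kappa_j$, and it belongs to $V_j$ by (Q3) and (Q5).

Finally, for a marker $i$ and $p\in V_i$, we have $n_i(p)=0$ and $P_i(p)=p$. So (Q7) gives the marker bounds. ∎

Conversely, a regular realization yields hard instances at every horizon. We combine copies of $\psi$ with a smoothed maximum, a standard device in oracle lower bounds [6, 11].

**Lemma 6 (Hard instances).** *Suppose the diagram has a $\rho$-regular realization in $H$. For each $N\ge1$, there are $f\in\mathcal F_{H^{N+1}}(\mathcal Q)$ and $x_0\ne0$ such that*

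$$\|\nabla f(x_N)\|^2\ge\frac{3\|x_0\|^2}{(N+2)^4}$$

*whenever $x_j\in x_0+\operatorname{span}\{\nabla f(x_0),\dots,\nabla f(x_{j-1})\}$ for $1\le j\le N$.*

*Proof.* Take $z$ and $\psi$ from Lemma 4, and put $m=N+1$. For $x=(x^1,\dots,x^m)\in H^m$, write $t_l=\langle z,x^l\rangle$. Let $\Delta=\{g\in\mathbb R_+^m:\sum_lg_l\le1\}$, and define

$$\phi(v)=\tfrac12\|v\|^2-\tfrac12\langle z,v\rangle_+^2+\psi(v),\qquad f(x)=\max_{g\in\Delta}\Big\{\langle g,t\rangle-\tfrac12\|g\|^2\Big\}+\sum_{l=1}^m\phi(x^l).$$

The maximizer is $g_l=(t_l-\tau)_+$, where $\tau$ is the least nonnegative number for which these entries sum to at most $1$. The $l$-th block of $\nabla f(x)$ is

$$g_lz+\nabla\phi(x^l)=x^l+\nabla\psi(x^l)-\big((t_l)_+-g_l\big)z.\tag{4}$$

In particular, $f(0)=0$ and $\nabla f(0)=0$.

*Inequalities (Q3)–(Q7).* Since $0\le g_l\le(t_l)_+$, each block gives a pair of the form (3). These inequalities are linear in inner products, so they follow from Lemma 4 by summing over the blocks.

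*Inequality (Q1).* The function $\phi$ is continuously differentiable and is convex on each side of the hyperplane $z^\perp$. Hence $\phi$ and $f$ are convex.

The vector $(g_l+\min\{t_l,0\})_l$ is the projection of $t$ onto $\{v:\sum_l(v_l)_+\le1\}$, with Lagrange multiplier $\tau$. Thus (4), without the terms $\nabla\psi(x^l)$, is the projection onto the convex set $\{x:\sum_l\langle z,x^l\rangle_+\le1\}$. So $\nabla f$ is Lipschitz with constant $1+\varepsilon\le L$.

*Inequality (Q2).* Whenever $g_l>0$, we have $\nabla\phi(x^l)\perp z$. Together with Euler's identity, this gives

$$\langle\nabla f(x),x\rangle-f(x)=\tfrac12\|g\|^2+\sum_l\phi(x^l),\qquad\|\nabla f(x)\|^2=\|g\|^2+\sum_l\|\nabla\phi(x^l)\|^2.\tag{5}$$

It remains to check $2\phi(v)\le\|\nabla\phi(v)\|^2$. This is an equality if $\langle z,v\rangle>0$. Otherwise,

$$\|v+\nabla\psi(v)\|^2\ge\|v\|^2+4\psi(v)\ge2\phi(v).$$

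*The lower bound.* Start at $x_0^l=(m+1-l)z$. Let $0\le j<N$, and suppose that a point agrees with $x_0$ in all blocks $l>j$. The bound $g_{j+1}\le1$ forces $\tau\ge t_{j+1}-1=t_{j+2}$, so $g_l=0$ for $l>j+1$. Also, $\nabla\phi$ vanishes on the ray through $z$. Hence the gradient at this point vanishes in all blocks $l>j+1$.

By induction, $x_j$ agrees with $x_0$ in all blocks $l>j$. At $x_N$ we therefore have $t_m=1$, which forces $\sum_lg_l=1$. By (5), $\|\nabla f(x_N)\|^2\ge1/m$. Since $\|x_0\|^2=\sum_{l\le m}l^2\le(m+1)^3/3$, the claim follows. ∎

*Proof of Theorem 1.* Lemmas 3 and 4 compute $\mathcal Q$ and show that the class is nonempty. The upper bounds involving $\varpi$ follow from (1).

Suppose $w$ is nontrivial in a quotient $\bar G$. Lemmas 2(a) and 3(a) give a $\rho$-regular realization, which is finite-dimensional when $\bar G$ is finite. Apply Lemma 6 and rescale so that $\|x_0\|=1$. Since $3/L^2\ge3(5/6)^2>2$, we obtain the lower bound in (a) from a finite $\bar G$, and the lower bound in (b) from $\bar G=G$.

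Now suppose either that $w$ is trivial in every finite quotient and $\dim H<\infty$, or that $w$ is trivial in $G$ and $H$ is arbitrary. Lemmas 2(b) and 3(b) exclude the second alternative of Lemma 5. Thus every $f\in\mathcal F_H(\mathcal Q)$ satisfies $f\ge\frac12\|\cdot\|^2$. Write $x^+=x-\nabla f(x)/L$. Inequality (Q1) with $y=0$ gives

$$\tfrac12\|x\|^2\le f(x)\le\langle\nabla f(x),x\rangle-\tfrac1{2L}\|\nabla f(x)\|^2=\tfrac L2\big(\|x\|^2-\|x^+\|^2\big).$$

Hence $\|x^+\|^2\le\varepsilon\|x\|^2$. Gradient descent therefore satisfies $\|\nabla f(x_N)\|^2/L^2\le\|x_N\|^2\le\varepsilon^N$. ∎

## 5. Conclusion

On a quadratically representable class of smooth convex functions, the guarantee of lemniscate acceleration may be optimal up to a constant or may be exponentially far from optimal, and no algorithm can always decide which. For a method with rational stepsizes, auxiliary points drive the PEP relaxation down to the Hilbert space value. That limit is uncomputable in general, and it can exceed the worst case over all finite dimensions by an exponential factor.

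Our construction uses many inequalities, measures positions from a minimizer, and leaves the dimension unrestricted. We do not know whether the design problem is decidable for descriptions of bounded length, or for inequalities that depend on positions only through $x-y$. Identifying a broad decidable family would show where a harness such as AutoOPT can be made complete.

## Appendix A. Deferred proofs and details

### A.1 Limits of samples

*Proof of Lemma 1.* In a sample, write $x_{\mathsf t}=J\mathsf t$ and $g_{\mathsf t}=J\mathsf g(\mathsf t)$. Using (Q1) in both orders gives, for $\mathsf s,\mathsf t\in\mathbb S$,

$$\|g_{\mathsf s}-g_{\mathsf t}\|\le L\|x_{\mathsf s}-x_{\mathsf t}\|,\qquad0\le f_{\mathsf s}-f_{\mathsf t}-\langle g_{\mathsf t},x_{\mathsf s}-x_{\mathsf t}\rangle\le L\|x_{\mathsf s}-x_{\mathsf t}\|^2.\tag{6}$$

Take $\mathsf t=0$ and induct on the construction of $\mathsf s$. This shows that, for each fixed $\mathsf s$, the quantities $\|x_{\mathsf s}\|$ and $f_{\mathsf s}$ are eventually defined and bounded along the sequence of samples. A diagonal argument gives a subsequence along which all inner products and function values converge.

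The limiting Gram matrices are positive semidefinite. They are therefore realized by a $\mathbb Q$-linear map $J$ from $\mathbb T$ onto a dense subset of a Hilbert space $H$. A bound $d$ on their ranks passes to the limit and gives $\dim H\le d$.

By (6), the maps $x_{\mathsf t}\mapsto f_{\mathsf t}$ and $x_{\mathsf t}\mapsto g_{\mathsf t}$ are well defined and extend continuously to $H$. The second extension is the gradient of the first, again by (6). All inequalities of $\mathcal Q$ extend by continuity.

Induced samples show that $\mathcal R_{\mathbb S}(M)\ge\mathcal R^\infty(M)$. Applying the limit construction to nearly optimal samples gives the reverse inequality for the infimum. ∎

### A.2 Construction of the coefficients

*Proof of Lemma 4.* Below, $C$ denotes a rational constant that may change from line to line. Each occurrence can be computed from the diagram, $\rho$, and $\varepsilon$ by bounding the displayed elementary functions and their derivatives. No constant depends on the realization or on $H$. In particular, computing the coefficients does not require knowing whether a realization exists.

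**Step 1: Disjoint cones.** Take a $\rho$-regular realization. Choose $n_p$ for each vector $p$ of a joint, and put $n_p=0$ for markers. For a joint $i$, let

$$V_{i'}=\{p+\xi n_p:p\in V_i\},\qquad n_{p+\xi n_p}=n_p-\xi\nu_ip.$$

Then $n_p\perp p$ and $\|n_p\|^2=\nu_i\|p\|^2$ for every color $i$ and every $p\in V_i$, including the checks.

The angle between $p$ and $p+\xi n_p$ is $\arctan(\xi\sqrt{\nu_i})\in[\xi\nu_i/2,\xi]$. Hence all angles in the enlarged family lie in $[\rho',\pi/4+2\xi]$, where

$$\rho'=\frac\xi2\min_{i\text{ a joint}}\nu_i.$$

Put $k=\lceil7/\rho'\rceil\ge420$. The closed cones of half-angle $\pi/k$ around these vectors are separated from each other by a fixed positive angle. Fix $p_0\in V_{i_0}$ and let $z=-p_0/\|p_0\|$. All the cones lie within angle $\pi/3$ of $p_0$.

Put $C_0=4k^2$ and $\Lambda=8(C_0+2)^2$. Choose the $\lambda_i$ to be distinct positive integer multiples of $\Lambda$.

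**Step 2: The bumps.** In the cone around $p\in V_i$, let $\theta$ be the angle between $x$ and $p$, and let $x_\perp$ be the component of $x$ orthogonal to $p$. For a marker, define

$$B(x)=-2k^2\|x_\perp\|^2.$$

For any other color, put $\hat n=n_p/\|n_p\|$ and define

$$B(x)=\|x\|\,\langle\hat n,x\rangle\,\frac{a(\theta)}{\sin\theta},\qquad a(\theta)=\sqrt{\nu_i}\,\theta+k^3\theta^3.$$

The quotient $a(\theta)/\sin\theta$ is an analytic function of $\cos\theta$, so $B$ is smooth away from the origin. Let $\chi(s)=1$ on $[0,\pi/2]$ and $\chi(s)=\sin^2s$ on $[\pi/2,\pi]$. Set

$$\psi_0(x)=\chi(k\theta)\Big(\frac{\lambda_i}2\|x\|^2+B(x)\Big)$$

in this cone, and set $\psi_0=0$ outside all cones. We call the region $\theta\le\pi/(2k)$ the *inner cone* of $p$.

For a unit vector $x=\cos\theta\,p/\|p\|+\sin\theta\,\omega$, where $\omega\perp p$ is a unit vector, write $e_\theta=\partial x/\partial\theta$. For a marker, $\nabla B=-4k^2x_\perp$. For the other colors, with $\zeta=\langle\hat n,\omega\rangle$,

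$$\nabla B=2a\zeta\,x+a'\zeta\,e_\theta+\frac a{\sin\theta}(\hat n-\zeta\omega),\tag{7}$$

and the three terms are orthogonal. On $[0,\pi/k]$ we have $a\le32$, $a'\le31k$, and $a/\sin\theta\le16k$. Thus, for every color,

$$\|\nabla B(x)\|\le C_0\|x\|,\qquad2|B(x)|\le C_0\|x\|^2.$$

It follows that $\psi_0\ge0$. Evaluating the gradient on the axis gives

$$\nabla\psi_0(tp)=t(\lambda_ip+n_p),\qquad t\ge0.\tag{8}$$

Each bump has a Lipschitz gradient, because it is homogeneous of degree two and $\chi$, extended by zero, has a Lipschitz derivative. Its gradient at $x$ lies in $\operatorname{span}\{x,p,n_p\}$, so a Lipschitz bound computed in $\mathbb R^4$ holds in $H$. At any two given points, at most two bumps contribute. Therefore $\nabla\psi_0$ has a computable Lipschitz bound. Choose a rational $\eta>0$ such that $\psi=\eta\psi_0$ has an $\varepsilon$-Lipschitz gradient.

**Step 3: Estimates for $\delta_j$.** Fix a pair $(x,u)$ of the form (3). For this pair,

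$$n_j=\nabla\psi_0(x)-sz/\eta-\lambda_jx,$$

so $\|n_j\|\le C\|x\|$. We claim that

$$\delta_j\ge\|x\|^2\quad\text{unless $x$ lies in an inner cone of color $j$.}\tag{9}$$

By homogeneity, take $\|x\|=1$. It suffices to show $\|n_j\|\ge3/2$. Outside all cones this follows from $\langle n_j,x\rangle\le-\lambda_j$.

In a cone of color $i$ we have $s=0$ and

$$\nabla\psi_0=\chi\,(\lambda_ix+\nabla B)+k\chi'\,(\lambda_i/2+B)\,e_\theta,\qquad|\chi'|=2\sqrt{\chi(1-\chi)}.$$

There are three cases.

*Case 1: $\lambda_i\chi\le1$.* Then $|\langle n_j,x\rangle|\ge\Lambda-1-C_0\ge2$.

*Case 2: $\lambda_i\chi>1$ and $\lambda_i(1-\chi)>1$.* The product of these two numbers is at least $\lambda_i/2$, and $\lambda_i/2+B\ge\lambda_i/4$. Hence

$$|\langle n_j,e_\theta\rangle|\ge\tfrac12\lambda_i\sqrt{\chi(1-\chi)}-C_0\ge\sqrt{\Lambda/8}-C_0=2.$$

*Case 3: $\lambda_i(1-\chi)\le1$.* If $j\ne i$, then again $|\langle n_j,x\rangle|\ge\Lambda-1-C_0\ge2$.

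If $j=i$, we may assume $\theta\ge\pi/(2k)$. Let $\Pi$ be the projection onto $e_\theta^\perp$. For a marker, $\|\Pi\nabla B\|\ge|2B|=4k^2\sin^2\theta\ge4$. For the other colors, (7) gives $\|\Pi\nabla B\|\ge a\ge(\pi/2)^3>3$. Since $\chi\ge1-1/\Lambda$,

$$\|n_i\|\ge\|\chi\,\Pi\nabla B-\lambda_i(1-\chi)x\|\ge3\chi-1\ge\tfrac32.$$

This proves (9).

In an inner cone of color $i$, we have $n_i=\nabla B$. For a marker, this gives $\delta_i=16k^4\|x_\perp\|^2$ and $P_i=x-x_\perp$. For the other colors and $\|x\|=1$, equation (7) gives

$$\delta_i=\zeta^2\big(4a^2+a'^2-\nu_i\big)+(1-\zeta^2)\Big(\frac{a^2}{\sin^2\theta}-\nu_i\Big).$$

Both brackets lie between $\nu_i\theta^2/3$ and $C\theta^2$. So, for every color,

$$C^{-1}\|x_\perp\|^2\le\delta_i\le C\|x_\perp\|^2\quad\text{in an inner cone of color }i.\tag{10}$$

**Step 4: Four consequences.** Every pair $(x,u)$ of the form (3) has the following properties, for every color $i$.

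- **(E1)** There are $t\ge0$ and $p\in V_i$ with $\|x-tp\|^2\le C\delta_i$.
- **(E2)** For all $t\ge0$ and $p\in V_i$, we have $\delta_i+\|n_i-tn_p\|^2\le C\|x-tp\|^2$.
- **(E3)** If $i$ is a marker, then either $P_i=tp$ for some $t\ge0$ and $p\in V_i$, or $\|P_i\|^2\le C\delta_i$.
- **(E4)** There is $t\ge0$ with $\|x+tp_0\|\le\|u\|$.

For (E1), project onto the axis and use (10) if $x$ is in an inner cone of color $i$. Otherwise take $t=0$ and use (9). The same case distinction gives (E3).

For (E2), the distance from $x$ to the rays of color $i$ equals $\|x_\perp\|$ in an inner cone of that color, and is at least $\|x\|/k$ elsewhere. This bounds $\delta_i$. The other term is bounded using (8), the Lipschitz property of $\nabla\psi_0$, and $s\le\langle z,x\rangle_+\le\|x-tp\|$.

For (E4), if $\langle z,x\rangle\le0$, then $\langle u,x\rangle=\|x\|^2+2\psi(x)\ge\|x\|^2$, so $t=0$ works. Otherwise, $x-\langle z,x\rangle z$ is the component of $u$ orthogonal to $z$, and we take $t=\langle z,x\rangle/\|p_0\|$.

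**Step 5: Verification of the inequalities.** Take two pairs of the form (3), based at $x$ and $y$, and let $u$ be the second entry of the first pair. Inequality (Q3) follows from (E1).

For (Q4), property (E4) gives $\|y-tp_0\|\le\|x+y\|+\|u\|$. Apply (E2) at $y$.

For (Q5), choose $t,p$ by (E1) at $x$, and put $q=\alpha p+\beta n_p\in V_j$. By (E2) at $x$,

$$\|y-tq\|^2\le C\big(\delta_i(x)+\|y-\alpha x-\beta n_i(x)\|^2\big).$$

Now apply (E2) at $y$.

For (Q6), use the same argument with $q=p+\xi n_p\in V_{i'}$. It bounds $\delta_{i'}(y)$. The remaining term is bounded by (E2) at both points, since

$$n_{i'}(y)-n_i(x)+\xi\nu_ix=\big(n_{i'}(y)-tn_q\big)-\big(n_i(x)-tn_p\big)+\xi\nu_i(x-tp).$$

For (Q7), suppose first that $P_i(x)=tp$ and $P_j(y)=t'q$ as in (E3). Then $2tt'\langle p,q\rangle\le\Gamma_{ij}(t^2+t'^2)$, which suffices. Otherwise we may assume $\|P_i(x)\|^2\le C\delta_i(x)$, and we use

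$$2\langle P_i(x),P_j(y)\rangle\le\frac{\Gamma_{ij}}{\kappa_j}\|P_j(y)\|^2+\frac{\kappa_j}{\Gamma_{ij}}\|P_i(x)\|^2.$$

Taking $K$ larger than the finitely many constants obtained proves (b).

For (a), let $f=\frac12\|\cdot\|^2$. Then (Q1)–(Q3) hold and $\|x\|^2\le\delta_i(x)\le C\|x\|^2$. In each of (Q4)–(Q7), the expression multiplied by $K$ is at least $C^{-1}(\|x\|^2+\|y\|^2)$, and the left side is at most $C(\|x\|^2+\|y\|^2)$. Enlarging $K$ completes the proof. ∎
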